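# Structural bounds on the duration and amplitude of oscillations in neural networks with uncertain inputs

Claude

*Autonomous unpublished manuscript*

**Abstract** Stable oscillations need a cycle with an odd number of inhibitory connections. This rule does not say how long a network can oscillate without such a cycle, or how large an oscillation weak odd cycles can sustain. Here we answer both questions for firing-rate networks with any connectivity, bounded nondecreasing Lipschitz transfer functions and arbitrary constant delays. The initial history is fixed and the constant external inputs are random. If there is no odd cycle (an inhibitory self-connection counts as one) and the inputs are independent Gaussians, the network settles with high probability. The time needed is polynomial in the number of nodes and in the normalized weights and delays, and logarithmic in the accuracy. For every network with independent inputs of bounded unimodal density, the expected long-run amplitude is at most the density bound times the weighted frustration index of the graph. We also bound the expected amplitude in finite time windows, uniformly in network size, when the input is randomized along a sign vector. No bound involves the slopes of the transfer functions. As a special case, we obtain a version of Hirsch's generic convergence theorem for random inputs, with an explicit rate.

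## Introduction

Neural rhythms are recorded over finite times, in circuits whose inputs and transfer functions are poorly known. The signs of the connections are usually known much better. It is therefore useful to find out what these signs imply about the rhythms that one can actually observe.

The classical answer is the rule of Thomas (1981): stable periodic behaviour requires a negative loop, which we call an odd cycle. It was established for smooth systems with a Jacobian of fixed signs by Snoussi (1998) and Gouzé (1998). Zang et al. (2023) brought it to threshold-linear networks. They analysed acyclic networks and single cycles without delays, and showed that an odd cycle must also be strong enough. Larger networks, delays, and the transient oscillations of even cycles were studied by simulation.

The general mathematical basis of the rule is the theory of monotone systems. In a smooth irreducible cooperative system, almost every bounded trajectory approaches the set of equilibria (Hirsch 1985; see Smith 1995 for delays). Without negative directed loops, attracting periodic orbits are impossible (Angeli et al. 2009). These results leave two gaps.

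First, they give no time scale. Rings with positive feedback can show very long transient oscillations (Pakdaman et al. 1997), with durations that grow exponentially in the ring size (Horikawa and Kitajima 2009a). For rings, the effect of heterogeneity on these durations has been studied by simulation and kinematic approximation (Horikawa and Kitajima 2009b). We know of no bound for general networks.

Second, real networks do contain odd cycles. Sontag (2006) argued that networks close to monotone should behave in an orderly way, and the frustration index is commonly used to measure this closeness (Wendin et al. 2025). We know of no theorem that bounds oscillations by that index. Existing amplitude bounds depend on the details of the nonlinearities (Jörg 2017). Other criteria treat particular architectures (Nozari et al. 2022) or force a unique equilibrium (Retnaraj et al. 2026).

Here we address both gaps by letting the constant inputs be random, as in the smoothed analysis of algorithms (Spielman and Teng 2004). For bounded rate networks with a fixed initial history, we bound the amplitude in finite time windows (Theorem 1), the settling time in the absence of odd cycles (Theorem 2), and the long-run amplitude in their presence (Theorem 3). The networks may be multistable, reducible, non-smooth and delayed.

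## Results

### Structural bounds on oscillations

#### Intuition behind the analytical results

Consider a pulse travelling around an excitatory ring. It survives for a long time only if its two edges move at nearly the same speed. A small extra input speeds up the rising edge and slows down the falling edge. The effect accumulates on every lap, so a pulse can survive $k$ laps only for inputs in a window of width about $1/k$.

We show that this argument needs neither a ring nor a pulse. It only needs all connections to pass on the extra input with consistent signs. Inconsistent connections can cancel the extra input, but only up to their total weight.

#### Network model

We consider $n$ populations with dynamics

$$\tau_i\dot x_i(t)=-x_i(t)+F_i\big(x_1(t-d_{i1}),\dots,x_n(t-d_{in});\,b_i\big),\qquad t\ge 0. \tag{1}$$

Here $\tau_i>0$, $d_{ij}\ge0$, and the inputs $b_i$ are constant in time. The main example is the rate network

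$$F_i(x;b)=\phi_i\Big(\sum_jW_{ij}x_j+b\Big),$$

where $\phi_i:\mathbb R\to[0,1]$ is nondecreasing and Lipschitz. More generally, we allow any Lipschitz $F_i:\mathbb R^n\times\mathbb R\to[0,1]$ such that

$$F_i(x;b)\le F_i(\tilde x;\tilde b)\quad\text{whenever}\quad \tilde b-b\ge\sum_j\big[W_{ij}(x_j-\tilde x_j)\big]_+, \tag{2}$$

where $[\cdot]_+=\max(\cdot,0)$. We set

$$\tau=\max_i\tau_i,\quad d=\max_{i,j}d_{ij},\quad \chi=1+\frac{d}{\min_i\tau_i},\quad \Lambda=\max_i\sum_j|W_{ij}|\Big(1+\frac{d_{ij}}{\tau_j}\Big).$$

**Throughout, the initial history is an arbitrary continuous map $[-d,0]\to[0,1]^n$ that does not depend on the inputs.** Then $0\le x_i\le1$ and $\tau_i|\dot x_i|\le1$ for $t\ge0$. The amplitude of node $i$ on a time interval $I$, and its long-run amplitude, are

$$\operatorname{osc}_Ix_i=\sup_Ix_i-\inf_Ix_i,\qquad A_i=\limsup_{t\to\infty}x_i(t)-\liminf_{t\to\infty}x_i(t).$$

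There is a connection $j\to i$ when $W_{ij}\ne0$. A directed cycle, possibly of length one, is *odd* if it has an odd number of negative weights.

A *labelling* is a vector $\sigma\in\{\pm1\}^n$. The connection $j\to i$ is *frustrated* if $\sigma_i\sigma_jW_{ij}<0$. For a set $B$ of nodes, define

$$\kappa(\sigma)=\max_i\sum_j[-\sigma_i\sigma_jW_{ij}]_+,\qquad \Phi(B)=\min_\sigma\sum_{i,j\in B}[-\sigma_i\sigma_jW_{ij}]_+.$$

Thus $\kappa(\sigma)$ is the largest total frustrated weight entering a node, and $\Phi(B)$ is the weighted frustration index of $B$. We call $B$ *balanced* if $\Phi(B)=0$.

A partition into *modules* is an ordered partition $B_1,\dots,B_K$ of the nodes with no connection from a later set to an earlier one. One may take the strongly connected components, or the whole network with $K=1$. A network has no odd cycle exactly when its strongly connected components are balanced (Appendix 1).

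#### Analytical results

**Theorem 1.** *Take any network (1)–(2), any labelling $\sigma$ and any $\bar b\in\mathbb R^n$. Let $b=\bar b+\beta\sigma$, where the real random variable $\beta$ has a density bounded by $\rho$. Then for every node $i$ and all $t>s>d$,*

$$\mathbb E\operatorname{osc}_{[s,t]}x_i\le\rho\,\kappa(\sigma)+(1+\rho\Lambda)\ln\frac{t-d}{s-d}. \tag{3}$$

*If $\kappa(\sigma)=0$, the same bound holds for the expected total variation $\mathbb E\int_s^t|\dot x_i|$.*

**Theorem 2.** *Suppose the network has no odd cycle. Let $B_1,\dots,B_K$ be a partition into balanced modules, and let $\sigma$ frustrate no connection inside a module. Fix $\bar b$ and let $b_i=\bar b_i+\beta_k\sigma_i$ for $i\in B_k$, where the $\beta_k$ are independent with densities bounded by $\rho$. For $\varepsilon,\eta\in(0,1)$, put*

$$Q=\frac{16K\chi(1+n\rho\Lambda)}{\eta},\qquad T=4KQ\tau\ln\frac{Q^{K+1}}{\varepsilon}. \tag{4}$$

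*Then, with probability at least $1-\eta$, every node satisfies $\operatorname{osc}_{[T,\infty)}x_i\le\varepsilon$.*

*The same holds with $\rho=\sqrt n/\delta$ if the $b_i$ are independent Gaussians with arbitrary means and standard deviation $\delta$.*

**Theorem 3.** *Take any network (1)–(2).*

*(a) For every labelling $\sigma$, every $\bar b$ and every node $i$,*

$$\int_{\mathbb R}A_i(\bar b+\beta\sigma)\,d\beta\le\kappa(\sigma). \tag{5}$$

*(b) Let the $b_i$ be independent, with unimodal densities bounded by $\rho$. For any partition into modules, any module $B$ and any $i\in B$,*

$$\mathbb EA_i\le\rho\Big(\Phi(B)+\sum_{k\in B,\ j\notin B}|W_{kj}|\,\mathbb EA_j\Big). \tag{6}$$

*In particular, $\mathbb EA_i\le\rho\,\Phi(\{1,\dots,n\})$.*

*(c) If there is no odd cycle, the solution converges to a fixed point for Lebesgue-almost every $b\in\mathbb R^n$.*

Each of the three bounds is sharp in the following sense.

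**Proposition 1.**

*(a) For every $\rho\ge2$, there are delay-free networks with $\tau_i=\Lambda=1$ and $\kappa=0$, and arbitrarily late windows, for which the left side of eq. 3 is at least $1/2$ and the right side is at most $24$.*

*(b) For all $n\ge1$, $\rho\ge1$ and $\eta\le1/4$, there is a delay-free example with $K=1$ and $\Lambda\le1$ in which the conclusion of Theorem 2 fails for every*

$$T<\frac{n\rho\tau}{4\eta}\ln\frac1{2\varepsilon}.$$

*For small $\varepsilon$, this matches eq. 4 up to an absolute factor.*

*(c) In eq. 5, $\kappa$ cannot be replaced by $c\kappa$ for any absolute constant $c<1$.*

*Remark 1.* Fix any $P>0$ and cut the time after $d$ into windows $[d+kP,d+(k+1)P]$. By Theorem 1, the expected amplitude in window $k\ge1$ is at most

$$\rho\kappa+\frac{1+\rho\Lambda}{k}.$$

This depends on neither $n$ nor $P$. It concerns one recorded node and assumes nothing about the activity of the others.

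*Remark 2.* If $\kappa=0$, Theorems 1 and 2 bound the total number of oscillations. Call a time interval a swing if $x_i$ changes by at least $h$ across it, where $0<h<1$. Take $K=1$ and $\varepsilon=h/2$ in eq. 4. By Markov's inequality, with probability at least $1-2\eta$, the number of disjoint swings after time $d+\tau$ is at most

$$1+\frac{1+\rho\Lambda}{h\eta}\ln\frac T\tau.$$

With the other parameters fixed, this grows only logarithmically in $n$.

*Remark 3.* The threshold-linear function $[\cdot]_+$ is unbounded. If its output never exceeds $R$ for the inputs considered, and the history lies in $[0,R]^n$, we may cut it off at $R$ and rescale. The theorems then apply to $x/R$, with weights $RW$. Letting $R$ run over the integers in Theorem 3(c) gives a statement without an a priori bound. In a threshold-linear network with no odd cycle, any delays and a fixed nonnegative history, the solution either converges or is unbounded, for almost every input.

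#### Intuition behind the proofs

In a cooperative network, a trajectory played slightly too fast or too slowly is almost a solution. A small change of input absorbs the error. This gives

$$(t-d)\,|\partial_tx_i|\le1+\Lambda\,\partial_\beta x_i. \tag{7}$$

A node that is still moving at a late time must therefore be very sensitive to its input. But $x_i$ is increasing in $\beta$ and bounded, so it cannot be very sensitive for many values of $\beta$.

For Theorem 2 we adapt the change of time to the trajectory. The slower the network moves, the more time can be gained for the same input. This feedback turns the $1/t$ decay into a settling time logarithmic in the accuracy.

Bounding a time derivative by combining a change of time with a comparison principle goes back to Bénilan and Crandall (1981), who used the homogeneity of the equation. Here the input takes the place of homogeneity. We integrate eq. 7 along a path, as one does with the differential Harnack inequality of Li and Yau (1986). Treating frustrated connections as inputs to a monotone system is standard (Sontag 2006).

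### Even motifs and graded lesions in the basal ganglia

The Wilson–Cowan model simulated by Zang et al. (2023) has the form (1) after a constant shift of the rates. Their EII ring without self-connections is balanced, with $\sigma=(+,+,-)$, and they observed only transient oscillations in it. Theorem 3(c) proves convergence for every choice of delays and almost every input. Theorems 1 and 2 bound the size and duration of the transients.

Their four-node circuit consists of Proto, Arky, STN and D2. Label Proto by $+$, Arky and STN by $-$, and D2 by either sign. This gives

$$\Phi\le|W_{\rm Proto\leftarrow Proto}|+|W_{\rm Proto\leftarrow STN}|+\min\big(|W_{\rm Proto\leftarrow D2}|,\,|W_{\rm D2\leftarrow Arky}|\big).$$

At their published weights this bound is large, and its use is for graded lesions. When these three projections are weakened, the expected amplitude of every node goes to zero at least linearly. The estimate is uniform in all other weights, delays and slopes, so no change in those can compensate for the lesion.

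## Discussion

The odd-cycle rule is usually read as a statement about infinite time and about the complete absence of negative feedback. For bounded rate networks with uncertain inputs, eq. 3 removes both idealizations. It splits the expected amplitude into a transient part, which decays at a universal rate, and a lasting part, which is bounded by the frustrated weights.

### Interactions between inputs and structure

Some uncertainty in the input is necessary, because even rings can have unstable periodic solutions at particular inputs. Our statements hold for each history separately, and the exceptional inputs may depend on the history.

The results are upper bounds and do not assert that a frustrated network oscillates. They measure negative feedback by frustrated weight, which can be large even when the product of the weights around each odd cycle is small. They also count an undelayed inhibitory self-connection as an odd cycle, which is conservative. Spiking networks are not covered.

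### Beyond neural networks

Let $\dot x=f(x)+b$, where $f$ is Lipschitz and its off-diagonal partial derivatives have fixed signs. Suppose that $[0,1]^n$ is forward invariant for the inputs considered. Choose $L>0$ with $L\ge\max_i\sum_j\sup|\partial_jf_i|$, and extend $f$ outside the cube by projection onto it.

Put $\tau_i=1/L$, and let $F_i$ be $x_i+(f_i(x)+b_i)/L$ clipped to $[0,1]$. This expression is nondecreasing in $x_i$, so invariance makes the clipping inactive on the cube. The system is therefore of the form (1)–(2), with $W_{ii}\ge0$ and $\Lambda\le2L$. Here the sign of $\partial_if_i$ does not matter.

In particular, let $f$ be cooperative and $b=\bar b+\beta(1,\dots,1)$, where $\beta$ has density at most $\rho$. With probability at least $1-\eta$, each coordinate varies by at most $\varepsilon$ after a time

$$O\Big(\frac{1/L+n\rho}{\eta}\,\ln\frac{2+n\rho L}{\eta\varepsilon}\Big).$$

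This holds for every fixed initial state in the cube, with no assumption of irreducibility or hyperbolicity.

# Appendix 1

## Background on labellings and comparison

**Balance.** Every labelling frustrates some connection of an odd cycle. Conversely, suppose a strongly connected graph has no odd cycle. Every closed walk splits into cycles, so it has positive sign. All walks from a fixed root to $i$ therefore have the same sign $\sigma_i$, and this labelling frustrates no connection.

**Relabelling.** For each $i$ with $\sigma_i=-1$, replace $x_i,F_i,b_i$ by $1-x_i,\,1-F_i,\,-b_i$. The new system satisfies (1)–(2) with weights $\sigma_i\sigma_jW_{ij}$, and amplitudes are unchanged. We may thus assume $\sigma=(1,\dots,1)$, so that the frustrated connections are the negative ones.

**Cooperative modules.** A *cooperative module* is the system (1) for the nodes of a set $B$, with $W_{ij}\ge0$ for $i,j\in B$. The activities of the outside nodes that project to $B$ are prescribed continuous functions $u_j:[-d,\infty)\to[0,1]$, called the *drive*. The drive and the history do not depend on the inputs to $B$. We write $x(t;\beta)$ for the solution with inputs $\bar b_i+\beta$.

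By eq. 2, each $F_i$ is then nondecreasing in its input and in the variables of $B$. The usual comparison principle holds: a subsolution $w$ that lies below a solution $x$ on $[t_0-d,t_0]$ stays below it, and likewise for supersolutions. Indeed, the function $e(t)=\max_i\sup_{t_0\le s\le t}[w_i(s)-x_i(s)]_+$ satisfies $e(t)\le C\int_{t_0}^te$, so it vanishes. The same argument applies to linear systems with bounded nonnegative couplings. In particular, $x(t;\beta)$ is nondecreasing in $\beta$.

**Averaging.** If $g:\mathbb R\to[0,1]$ is nondecreasing and $\gamma\ge0$, then

$$\int_{\mathbb R}\big(g(\beta+\gamma)-g(\beta)\big)\,d\beta\le\gamma. \tag{8}$$

**Smoothing.** Convolving $F_i$ with a nonnegative mollifier preserves eq. 2, the range $[0,1]$ and the Lipschitz bound. For each input, the smoothed solutions and their time derivatives converge to the original ones, uniformly on bounded intervals of $[0,\infty)$. For smooth $F_i$, eq. 2 gives

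$$|\partial_jF_i|\le|W_{ij}|\,\partial_bF_i. \tag{9}$$

## Proof of Theorem 1

The following lemma is the basis of all three theorems.

**Lemma 1.** *Consider a cooperative module with smooth $F$, and fix $\beta$. Let $d\le t_0<t_1$, and suppose the drive is constant on $[t_0-d,\infty)$. Let $a$ be continuous, zero for $t\le t_0$, and nondecreasing and $C^1$ on $[t_0,t_1]$. Assume that*

$$\dot a(s)\,\tau_j|\dot x_j(s')|\le1\qquad\text{for } j\in B,\ s\in[t_0,t_1],\ s'\in[s-d,s]. \tag{10}$$

*Then $a(t)|\dot x_i(t)|\le1+\Lambda\,\partial_\beta x_i(t)$ for all $i\in B$ and $t\in[t_0,t_1]$.*

*Proof.* Put $y=\dot x$ and $p=\partial_\beta x\ge0$. Along the solution, let $D_i(t)=\partial_bF_i$ and $J_{ij}(t)=\partial_jF_i$. By eq. 9, $0\le J_{ij}\le W_{ij}D_i$ for $i,j\in B$. Define

$$(\mathcal Lz)_i=\tau_i\dot z_i+z_i-\sum_{j\in B}J_{ij}(t)\,z_j(t-d_{ij}).$$

Differentiating eq. 1 in $\beta$ and in $t$ gives $\mathcal Lp=D$ and $\mathcal Ly=0$ on $[t_0,t_1]$.

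Let $r_i$ vanish for $t\le t_0$ and solve $\tau_i\dot r_i+r_i=\tau_i\dot a\,y_i$ afterwards. By eq. 10, $|r_i|\le1$. Put $z=ay-r$, which vanishes on $[t_0-d,t_0]$. The terms containing $\dot a$ cancel, leaving

$$(\mathcal Lz)_i=\sum_{j\in B}J_{ij}(t)\Big[\big(a(t)-a(t-d_{ij})\big)\,y_j(t-d_{ij})+r_j(t-d_{ij})\Big].$$

Integrating eq. 10 over $s\in[t-d_{ij},t]$, with $s'=t-d_{ij}$, gives

$$\big(a(t)-a(t-d_{ij})\big)\,|y_j(t-d_{ij})|\le d_{ij}/\tau_j.$$

Hence $|(\mathcal Lz)_i|\le\Lambda D_i$, that is, $\mathcal L(\Lambda p\pm z)\ge0$. Both functions $\Lambda p\pm z$ are nonnegative on $[t_0-d,t_0]$, so they remain nonnegative. Therefore $a|y_i|\le|r_i|+|z_i|\le1+\Lambda p_i$. □

*Proof of Theorem 1.* Relabel so that $\sigma=(1,\dots,1)$. Define $F_i^0$ by setting to zero each argument $x_j$ of $F_i$ for which $W_{ij}<0$. This is a cooperative module without drive, and its constant $\Lambda$ is no larger than the original one. For $x\in[0,1]^n$, eq. 2 gives

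$$F_i^0(x;b-\kappa)\le F_i(x;b)\le F_i^0(x;b).$$

Let $x^0$ be its solution with the same history. By comparison,

$$x^0(t;\beta-\kappa)\le x(t;\beta)\le x^0(t;\beta). \tag{11}$$

Suppose first that $F^0$ is smooth. Lemma 1 with $a(t)=[t-d]_+$ gives eq. 7 for $x^0$. In the variable $\theta=\ln(t-d)$, it says that $x_i^0$ has derivative at least $-1$ along both lines $\lambda\mapsto(\theta\pm\lambda,\beta+\Lambda\lambda)$. Integrating, and using monotonicity in $\beta$, we get for $t',t''>d$

$$x_i^0(t';\beta)\le x_i^0(t'';\beta+\Lambda\lambda)+\lambda\qquad\text{whenever }\Big|\ln\frac{t'-d}{t''-d}\Big|\le\lambda. \tag{12}$$

By smoothing, eq. 12 also holds for Lipschitz $F^0$.

Let $\ell=\ln\frac{t-d}{s-d}$ and $m=d+\sqrt{(s-d)(t-d)}$. Compare each time in $[s,t]$ with $m$, using eq. 12 with $\lambda=\ell/2$. Together with eq. 11, this yields

$$\operatorname{osc}_{[s,t]}x_i\le x_i^0(m;\beta+\Lambda\ell/2)-x_i^0(m;\beta-\kappa-\Lambda\ell/2)+\ell.$$

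By eq. 8, the expectation is at most $\rho(\kappa+\Lambda\ell)+\ell$, which is eq. 3.

If $\kappa=0$, the bound is additive over adjacent intervals. Summing over dyadic partitions of $[s,t]$ and using monotone convergence gives the bound on the total variation. □

## Proof of Theorem 2

We first show that a module is likely to move slowly at some moment. We then show that one such moment controls the entire future at nearby inputs.

In Lemmas 2 and 3, we consider a cooperative module whose drive is constant on $[t_0-d,\infty)$, where $t_0\ge d$. Fix $\omega>0$ and $t_1=t_0+H$ with $H>0$. Put

$$M(s;\beta)=\max_{j\in B}\ \max_{s'\in[s-d,s]}\tau_j|\dot x_j(s';\beta)|\le1.$$

We call $\beta$ *slow* if $M(s;\beta)\le\omega$ for some $s\in[t_0,t_1]$.

**Lemma 2.** *Let $N$ be a positive integer with $2^N\tau>H/\omega$. If $\beta$ has density at most $\rho$, then*

$$\mathbb P(\beta\text{ is not slow})\le\frac{4N\tau\chi(1+n\rho\Lambda)}{H}.$$

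*Proof.* Since $\tau+d\le\tau\chi$, the claim is trivial unless $H\ge2N(\tau+d)$, which we now assume. A value $\beta$ that is not slow remains so for all sufficiently fine smoothings of $F$. By Fatou's lemma, we may therefore assume that $F$ is smooth.

With $p=\partial_\beta x$, define

$$R(s)=\tau\Big(1+\Lambda\sum_{j\in B}\max_{[s-d,s]}p_j\Big).$$

As $x_j$ is nondecreasing in $\beta$ with values in $[0,1]$, we have $\mathbb Ep_j(s)\le\rho$. The equation $\mathcal Lp=D$ holds for all $t\ge0$ and gives $\tau_j\dot p_j\ge-p_j$. Hence

$$\max_{[s-d,s]}p_j\le p_j(s)+\frac1{\tau_j}\int_{s-d}^sp_j,\qquad\text{so}\qquad\mathbb ER(s)\le\tau\chi(1+n\rho\Lambda). \tag{13}$$

Fix a $\beta$ that is not slow, and take $a(t)=\int_{t_0}^tds/M(s)$ for $t\in[t_0,t_1]$. This function satisfies eq. 10. Apply Lemma 1 at the node and the time $s'$ where the maximum defining $M(s)$ is attained. Since $a(s')\ge a(s-d)$, we obtain $a(s-d)M(s)\le R(s)$. This inequality is trivial if $s'<t_0$. Thus

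$$\dot a(s)\ge\frac{a(s-d)}{R(s)}. \tag{14}$$

Let $s_k$ be the time at which $a$ reaches $2^k\tau$, or $t_1$ if it does not reach this value. Since $\dot a\ge1$, we have $s_0\le t_0+\tau$. Since $a(t_1)\le H/\omega<2^N\tau$, we have $s_N=t_1$.

For $0\le k<N$, let $I_k=(s_k+d,s_{k+1})$, which may be empty. On $I_k$, eq. 14 gives $\dot a\ge2^k\tau/R$, while $a$ increases by at most $2^k\tau$. So $\int_{I_k}1/R\le1$.

The union $I$ of these intervals has length at least $H-\tau-Nd\ge H/2$. By the Cauchy–Schwarz inequality,

$$\frac{H^2}4\le\int_I\frac1R\ \int_IR\le N\int_{t_0}^{t_1}R.$$

This holds for every $\beta$ that is not slow. Markov's inequality and eq. 13 finish the proof. □

**Lemma 3.** *If $\beta$ is slow, then for all $i\in B$ and all $t,t'\ge t_1$,*

$$x_i(t;\beta-\Lambda\omega)\le x_i(t';\beta+\Lambda\omega)+\omega.$$

*Proof.* Choose $s\in[t_0,t_1]$ with $M(s;\beta)\le\omega$. Let $q_i=x_i(s;\beta)+\tau_i\dot x_i(s;\beta)$ be the value of $F_i$ at time $s$. Define $w=x(\cdot\,;\beta)$ up to time $s$, and continue it by $\tau_i\dot w_i+w_i=q_i$.

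Each $w_i$ varies by at most $|q_i-x_i(s;\beta)|\le\omega$ on $[s,\infty)$. Using also $M(s;\beta)\le\omega$, we have for all $t\ge s$

$$|w_j(t-d_{ij})-x_j(s-d_{ij};\beta)|\le\omega\,(1+d_{ij}/\tau_j).$$

By eq. 2, $w$ is then a subsolution on $[s,\infty)$ for the parameter $\beta+\Lambda\omega$, and a supersolution for $\beta-\Lambda\omega$. Up to time $s$ it lies between the two corresponding solutions. Hence

$$x(t;\beta-\Lambda\omega)\le w(t)\le x(t;\beta+\Lambda\omega)\qquad\text{for all }t.$$

The claim follows from $w_i(t)\le w_i(t')+\omega$. □

We now allow the drive to vary slightly.

**Lemma 4.** *Consider a cooperative module in which each drive signal varies by at most $\omega>0$ on $[t_*,\infty)$, where $t_*\ge0$. Let $\beta$ have density at most $\rho$. Let $\eta'\in(0,1)$ and $Q=16\chi(1+n\rho\Lambda)/\eta'$, and let $N$ be a positive integer with $2^N>NQ/\omega$. Then, with probability at least $1-\eta'$, every node of the module varies by at most $Q\omega$ after time $t_*+d+NQ\tau$.*

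*Proof.* Let $x^0$ be the solution with the frozen drive $u(\min(t,t_*))$. This differs from $u$ by at most $\omega$, so eq. 2 and comparison give

$$x^0(t;\beta-\Lambda\omega)\le x(t;\beta)\le x^0(t;\beta+\Lambda\omega).$$

Apply Lemma 2 to $x^0$, with $t_0=t_*+d$ and $H=NQ\tau$. Both random variables $\beta\pm2\Lambda\omega$ have density at most $\rho$. They are therefore both slow, except with probability at most

$$8\chi(1+n\rho\Lambda)/Q=\eta'/2.$$

When both are slow, Lemma 3 gives, for all $t\ge t_1$,

$$x_i^0(t_1;\beta-3\Lambda\omega)-\omega\le x_i(t;\beta)\le x_i^0(t_1;\beta+3\Lambda\omega)+\omega.$$

By eq. 8, the nonnegative random variable

$$\Delta=\sum_{i\in B}\big(x_i^0(t_1;\beta+3\Lambda\omega)-x_i^0(t_1;\beta-3\Lambda\omega)\big)$$

has expectation at most $6n\rho\Lambda\omega$. It exceeds $12n\rho\Lambda\omega/\eta'$ with probability at most $\eta'/2$. Outside the two exceptional events, every node varies by at most $2\omega+\Delta\le Q\omega$ on $[t_1,\infty)$. □

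*Proof of Theorem 2.* After relabelling, each $B_k$ is a cooperative module whose drive depends only on $\beta_1,\dots,\beta_{k-1}$. Put

$$\omega_k=\varepsilon Q^{k-K},\qquad N=\big\lceil2\log_2(Q^{K+1}/\varepsilon)\big\rceil,\qquad T_k=k(d+NQ\tau).$$

Since $Q\ge16$, we have $N\ge16$ and so $2^{N/2}>N$. Hence $2^N>NQ^{K+1}/\varepsilon\ge NQ/\omega_k$ for all $k\ge0$.

Suppose that all nodes of $B_1,\dots,B_{k-1}$ vary by at most $\omega_{k-1}$ after time $T_{k-1}$. This is vacuous for $k=1$. Condition on $\beta_1,\dots,\beta_{k-1}$ and apply Lemma 4 with $\eta'=\eta/K$. Except with conditional probability at most $\eta/K$, all nodes of $B_1,\dots,B_k$ vary by at most $\omega_k$ after time $T_k$.

After $K$ steps, the total failure probability is at most $\eta$, and $\omega_K=\varepsilon$. Moreover $d\le Q\tau$ and $\log_2(Q^{K+1}/\varepsilon)\ge8$, so

$$T_K\le K(N+1)Q\tau\le\tfrac94KQ\tau\log_2(Q^{K+1}/\varepsilon)\le T.$$

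For Gaussian inputs, put $\beta_k=|B_k|^{-1}\sum_{i\in B_k}\sigma_ib_i$. These variables are independent of each other and of the residuals $b_i-\beta_k\sigma_i$. They have variances $\delta^2/|B_k|$, so their densities are at most $\sqrt n/\delta$. Conditioning on the residuals reduces the claim to the case just proved. □

## Proof of Theorem 3

**Lemma 5.** *A cooperative module whose drive converges has a convergent solution for almost every $\beta$, for each $\bar b$. Consequently, it converges for almost every input vector in $\mathbb R^B$.*

*Proof.* Let $\beta$ be uniform on a bounded interval, and fix $\eta'$. For every $\omega>0$, Lemma 4 applies with suitable $t_*$ and $N$. It gives $\mathbb P(\max_{i\in B}A_i>Q\omega)\le\eta'$, where $Q$ does not depend on $\omega$. Let $\omega\to0$ and then $\eta'\to0$. The second statement follows by Fubini's theorem, since $A_i$ is a Borel function of the inputs. □

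*Proof of Theorem 3.* (a) Take $x^0$ as in eq. 11, and let $g(\beta)=\limsup_tx_i^0(t;\beta)$. By Lemma 5 and eq. 11, $A_i\le g(\beta)-g(\beta-\kappa)$ for almost every $\beta$. Now use eq. 8.

(b) Relabel by a labelling that attains $\Phi(B)$. For $k\in B$, put $\kappa_k=\sum_{j\in B}[-W_{kj}]_+$, so that $\sum_k\kappa_k=\Phi(B)$. Condition on the inputs to the earlier modules. This fixes the drive $u$ and its long-run amplitudes $A_j$.

Let $l_j=\liminf_tu_j(t)$ and define

$$u_j^0=u_j-\min\big(A_j,[u_j-l_j]_+\big).$$

Then $u_j^0$ is continuous, takes values in $[0,1]$ and tends to $l_j$. Also $0\le u_j-u_j^0\le A_j$.

In each $F_k$, $k\in B$, set to zero the arguments $x_j$ with $j\in B$ and $W_{kj}<0$. Let $x^0(t;b)$ be the solution of the resulting cooperative module, with drive $u^0$ and inputs $b\in\mathbb R^B$. By eq. 2 and comparison,

$$x^0(t;b-c^-)\le x(t;b)\le x^0(t;b+c^+),$$

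where

$$c_k^+=\sum_{j\notin B}[W_{kj}]_+A_j,\qquad c_k^-=\kappa_k+\sum_{j\notin B}[-W_{kj}]_+A_j.$$

Put $g(b)=\limsup_tx_i^0(t;b)\in[0,1]$. By Lemma 5, $A_i\le g(b+c^+)-g(b-c^-)$ almost surely. The conditional expectation of $A_i$ is thus at most the total variation distance between the laws of $b+c^+$ and $b-c^-$.

A unimodal density bounded by $\rho$ has variation at most $2\rho$. Translating it by $c$ therefore moves the law by at most $\rho|c|$ in total variation distance. This distance is subadditive over independent coordinates. So the conditional expectation is at most

$$\rho\sum_{k\in B}(c_k^++c_k^-)=\rho\Big(\Phi(B)+\sum_{k\in B,\ j\notin B}|W_{kj}|A_j\Big).$$

Averaging over the earlier inputs gives eq. 6.

(c) Take independent Gaussian inputs, and take the strongly connected components as modules. Each has $\Phi(B)=0$, so eq. 6 gives $\mathbb EA_i=0$ for all $i$, by induction over the modules. The solution therefore converges for almost every $b$. By continuity of $F$, its limit is a fixed point. □

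## Proof of Proposition 1

Let $\phi^\omega(v)=\min(1,[v]_+/\omega)$, and take $\sigma=(1,\dots,1)$ throughout.

(a) Consider the chain

$$\dot x_1=-x_1+1,\qquad\dot x_{j+1}=-x_{j+1}+\phi^\omega\big(x_j-\tfrac12+\beta\big)\quad(1\le j\le k),$$

started at zero. Let $\beta$ be uniform on $[-\delta,\delta]$, with $\delta=1/(2\rho)\le1/4$. Put $\theta(\beta)=-\ln(\tfrac12+\beta)$. Each threshold is crossed transversally, so induction along the chain shows that

$$x_{j+1}(t)\to1-e^{-[t-j\theta(\beta)]_+}\qquad\text{as }\omega\to0.$$

Take any $k\ge1/\delta$, and set $s=k\theta(\delta)$ and $t=k\theta(-\delta)+1$. For every $\beta$, the limiting amplitude of $x_{k+1}$ on $[s,t]$ is at least $1-1/e$. Its expectation thus exceeds $1/2$ for small $\omega$. On the other hand,

$$\ln\frac ts\le\frac{8\delta k+1}{k\ln(4/3)}\le32\delta.$$

The right side of eq. 3 is therefore at most $32\delta(1+\rho)\le24$.

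(b) Put $\lambda=4\eta/(n\rho)\le1$, and let $\beta$ be uniform on $[0,1/\rho]$. Take the uncoupled nodes

$$\tau\dot x_i=-x_i+\phi^1\big((1-\lambda)x_i+\lambda-i\lambda/2+\beta\big),\qquad x_i(0)=0.$$

If $(i-1)\lambda/2<\beta<i\lambda/2$, then $x_i(t)=x^*(1-e^{-\lambda t/\tau})$ for some $x^*\in(1/2,1)$. These $n$ events are disjoint and have total probability $2\eta$. On each of them, $\operatorname{osc}_{[T,\infty)}x_i>\tfrac12e^{-\lambda T/\tau}$. This exceeds $\varepsilon$ for the stated values of $T$.

(c) Take one node with delayed self-inhibition,

$$\dot x(t)=-x(t)+\phi^\omega\big(b-x(t-d)\big),$$

with $d>0$ and constant history $1$. Here $\kappa=1$. Fix $b\in(0,1)$ and let $\omega$ be small.

Suppose that $x\ge b$ on an interval of length $d$. From the end of this interval, $\dot x=-x$ until $d$ time units after $x$ crosses $b$. Thus $x$ reaches $be^{-d}$. It crosses $b-\omega$ only $O(\omega)$ later than it crosses $b$. Since $|\dot x|\le1$, it stays below $b-\omega$ for a time at least $d$.

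By the symmetric argument, $x$ next reaches $1-(1-b+\omega)e^{-d}$ and stays above $b$ for a time at least $d$. This repeats forever, so $A\ge1-(1+\omega)e^{-d}$. By Fatou's lemma,

$$\liminf_{\omega\to0}\int_{\mathbb R}A\,db\ge1-e^{-d}.$$

The right side tends to $\kappa=1$ as $d\to\infty$. □
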